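# Strong-Adversarial Rates in Linear Classification from a Single Slice of the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Ding (2019) found the exact probability that a linear classifier on Gaussian mixture data can be fooled by a perturbation limited both in length and along the signal direction. We give a shorter proof of their formula. Sliding an allowed perturbation toward the ordinary worst-case perturbation never weakens it, and always brings it to one fixed slice of the perturbation ball. This slice is itself a ball, so the formula can be read from its center and radius. The proof uses only the Cauchy–Schwarz inequality and a line segment. It does not distinguish between an active and an inactive signal constraint.

## 1 Introduction

A small change to the input can alter the prediction of an accurate classifier (Szegedy et al., 2014), even a linear one (Goodfellow et al., 2015). Mixtures of two Gaussians are a standard model for this effect (Schmidt et al., 2018).

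Shi and Ding (2019) observed that a perturbation along the line joining the two means changes the actual evidence for the label. They gave this component its own budget and called the resulting attacks *strong-adversarial examples*. Their main theorem, Theorem 2 below, gives the exact rate of these examples for every linear classifier.

That theorem has a probabilistic part and a geometric part. A short treatment of the first is known: the error depends on the perturbation set only through the largest change it allows in the classifier's score (Schmidt et al., 2018; Bhagoji et al., 2019). The second part evaluates this change on the intersection of a ball and a slab. Shi and Ding pass to a two-constraint optimization problem in the plane and separate a corner solution from a tangent solution.

Here we avoid solving that problem. A segment argument, familiar from incremental linear programming (Seidel, 1991), reduces the strong adversary to an ordinary adversary in one dimension fewer.

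Section 2 contains the complete proof, and Section 3 works an example. Section 4 compares the proof with earlier ones. The Appendix recovers the $\ell_p$ results. Theorems 1–5 are numbered as in Shi and Ding (2019).

## 2 Adversarial Rates of Linear Classifiers on Gaussian Mixtures

### 2.1 Definitions of the Examples and Their Rates

Let the label $y$ be uniform on $\{+1,-1\}$. Given $y$, let $x\sim N(\bar\mu+y\mu,\sigma^2I_d)$, where $\mu\ne0$ and $\sigma>0$. The signal direction is $\mu_0=\mu/\|\mu\|$. Unmarked norms are Euclidean, and $\Phi$ is the standard normal distribution function.

A linear classifier with weight $w\neq0$ and bias $b$ outputs $C(x)=+1$ if $w\cdot x+b>0$, and $C(x)=-1$ otherwise. Put $b'=w\cdot\bar\mu+b$. For $\varepsilon,\delta\ge0$, let
$$
B=\{v:\|v\|\le\varepsilon\},\qquad D=\{v\in B:|v\cdot\mu_0|\le\delta\}.
$$

**Definition 1** (Shi and Ding, 2019). A point $x+v$ with $C(x+v)\ne C(x)$ is an *adversarial example* of $x$ if $v\in B$, and a *strong-adversarial example* if $v\in D$.

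Write $p_m=\Pr[C(x)\ne y]$. The rate $p_{adv}$ is the probability that $x$ is classified correctly and has an adversarial example. The rate $p_{s\text{-}adv}$ is defined likewise with strong-adversarial examples. The total error rates are $p_{err}=p_m+p_{adv}$ and $p_{s\text{-}err}=p_m+p_{s\text{-}adv}$.

Choose $e\in\{\mu_0,-\mu_0\}$ with $w\cdot e\ge0$, and let $\theta\in[0,\pi/2]$ be the angle between $w$ and $e$. Set
$$
\beta=\min(\varepsilon\cos\theta,\delta),\qquad g=\beta\cos\theta+\sqrt{\varepsilon^2-\beta^2}\,\sin\theta. \tag{1}
$$
Dividing $(w,b)$ by $\|w\|$ does not change the classifier. We therefore take $\|w\|=1$ in all derivations and restore $\|w\|$ in the theorems.

### 2.2 The Defining Slice

Consider the slice of $B$ at height $\beta$:
$$
S=\{v\in B: v\cdot e=\beta\}=\Big\{\beta e+z:\ z\perp e,\ \|z\|\le\sqrt{\varepsilon^2-\beta^2}\Big\}.
$$
It lies in $D$, since $0\le\beta\le\delta$. We have $w\cdot e=\cos\theta$, and the component of $w$ orthogonal to $e$ has length $\sin\theta$. Cauchy–Schwarz, with its equality case, thus gives $\max_{s\in S}w\cdot s=g$.

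Now take any $v\in D$. Because $v\cdot e\le\delta$,
$$
\min(\varepsilon w\cdot e,\ v\cdot e)\ \le\ \beta\ \le\ \varepsilon w\cdot e .
$$
So the segment from $v$ to $\varepsilon w$, which lies in $B$, contains a point $s\in S$. Its endpoints satisfy $w\cdot v\le\varepsilon=w\cdot(\varepsilon w)$, and hence $w\cdot v\le w\cdot s\le g$. This proves the following lemma.

**Lemma 1.** $\displaystyle\max_{v\in D}w\cdot v=g$.

### 2.3 Adversarial and Strong-Adversarial Rates

We use the margin calculation of Schmidt et al. (2018) and Bhagoji et al. (2019), with a bias term included. Let $K=-K$ be a compact set containing $0$, and put $h=\max_{v\in K}w\cdot v$. Let $p_K$ be the probability that some point of $x+K$ receives a label other than $y$. This happens exactly when $x$ is misclassified, or is classified correctly but changes class under some $v\in K$. Thus $p_B=p_{err}$ and $p_D=p_{s\text{-}err}$.

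Given $y$, the margin $M=y(w\cdot x+b)$ has law $N(w\cdot\mu+yb',\sigma^2)$. Since $K=-K$, the smallest margin on $x+K$ is $M-h$. The tie $M=h$ has probability zero, so
$$
p_K=\Pr[M<h]=1-\frac12\sum_{y=\pm1}\Phi\Big(\frac{w\cdot\mu+yb'-h}{\sigma}\Big). \tag{2}
$$
Taking $K=\{0\}$ gives $p_m$.

**Adversarial Rate.** For $K=B$, Cauchy–Schwarz gives $h=\varepsilon$, and (2) becomes the first theorem.

**Theorem 1.** *Every linear classifier satisfies*
$$
p_{err}=p_m+p_{adv}=1-\frac12\left[\Phi\Big(\frac{w\cdot\mu+b'}{\|w\|\sigma}-\frac\varepsilon\sigma\Big)+\Phi\Big(\frac{w\cdot\mu-b'}{\|w\|\sigma}-\frac\varepsilon\sigma\Big)\right].
$$

**Strong-Adversarial Rate.** For $K=D$, Lemma 1 gives $h=g$. Substitution in (2) completes the proof of the main theorem.

**Theorem 2.** *For all $\varepsilon,\delta\ge0$, with $g$ as in (1), every linear classifier satisfies*
$$
p_{s\text{-}err}=p_m+p_{s\text{-}adv}=1-\frac12\left[\Phi\Big(\frac{w\cdot\mu+b'}{\|w\|\sigma}-\frac g\sigma\Big)+\Phi\Big(\frac{w\cdot\mu-b'}{\|w\|\sigma}-\frac g\sigma\Big)\right].
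$$

**Required Signal-to-Noise Ratio.** The gap that Shi and Ding found between the two kinds of robustness follows from these formulas. With $a=(w\cdot\mu-h)/\sigma$ and $c=b'/\sigma$, equation (2) reads
$$
1-2p_K=\Phi(c+a)-\Phi(c-a).
$$
Suppose $p_K\le\alpha<1/2$. Then $a>0$, and the right side is the Gaussian mass of an interval of length $2a$. This mass is largest when $c=0$, so $\alpha\ge\Phi(-a)$. Since $w\cdot\mu\le\|\mu\|$, we obtain
$$
\frac{\|\mu\|}{\sigma}\ \ge\ \frac h\sigma+\Phi^{-1}(1-\alpha). \tag{3}
$$
Against an ordinary adversary with $\varepsilon=\eta_a\sigma\sqrt d$, the signal-to-noise ratio (SNR) $\|\mu\|/\sigma$ must therefore exceed $\eta_a\sqrt d$.

The Bayes classifier has $w=\mu_0$ and $b'=0$, so $g=\min(\varepsilon,\delta)$. If $\delta=\eta_s\|\mu\|$ with $\eta_s<1$, Theorem 2 gives
$$
p_{s\text{-}err}\le\Phi\big(-(1-\eta_s)\|\mu\|/\sigma\big).
$$
An SNR of $\Phi^{-1}(1-\alpha)/(1-\eta_s)$ then suffices for $p_{s\text{-}err}\le\alpha$, whatever $d$ and $\varepsilon$ are.

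## 3 A Numerical Illustration

Take $\sigma=1$, $\|\mu\|=\varepsilon=5$, $\delta=3$, $b'=0$ and $w\cdot\mu>0$. The table evaluates the formulas at four angles.

| $\cos\theta$ | $\sin\theta$ | slice height $\beta$ | slice radius | $g$ | $p_{err}$ | $p_{s\text{-}err}$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 3 | 4 | 3 | 0.5000 | 0.0228 |
| 0.96 | 0.28 | 3 | 4 | 4 | 0.5793 | 0.2119 |
| 0.8 | 0.6 | 3 | 4 | 4.8 | 0.8413 | 0.7881 |
| 0.28 | 0.96 | 1.4 | 4.8 | 5 | 0.9998 | 0.9998 |

In the first three rows, $S$ is a flat face of $D$. The Bayes classifier's score is constant on that face, while a tilted classifier loses an extra $4\sin\theta$ of margin across it. In the last row, $S$ passes through $\varepsilon w$ and the two adversaries are equally effective. The argument of Section 2.2 is the same in all four rows.

## 4 Discussions and Conclusions

The rate formulas are those of Shi and Ding (2019), and our contribution is the proof. Theirs first characterizes the sets of attackable points. It then splits a perturbation into three orthogonal components, reduces to the plane, and identifies the optimum by inspection as a corner or a tangent point. Finally it combines two band probabilities with two misclassification probabilities. None of these steps is needed above. Their auxiliary unit vector, the normalized component of $w$ orthogonal to $\mu_0$, is also undefined at the Bayes classifier. The slice argument covers $\theta=0$, as well as $d=1$, $\delta=0$, $\delta\ge\varepsilon$ and $w\cdot\mu<0$, without change.

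Bhagoji et al. (2019) give (2) for unbiased classifiers and symmetric convex perturbation sets, with $h$ written as a dual norm; see also Dan et al. (2020). We claim no novelty for that step. It does not yield Theorem 2 until the dual norm of the truncated ball is evaluated, which is what Lemma 1 does.

The value in Lemma 1 also has a counterpart in lasso screening, where a linear function is maximized over a ball cut by a half-space. El Ghaoui et al. (2010) treat this as a convex program with two constraints and obtain a formula with two branches. Xiang et al. (2014, Lemma 3) treat the same problem, which they reduce to a convex program in the plane. Combining such a computation with (2) is the shortest earlier route to Theorem 2 that we know.

Section 2.2 replaces that computation by one segment. The underlying principle is classical and is used in the algorithm of Seidel (1991): if an optimum violates a new linear constraint, a new optimum can be found on that constraint's boundary. Slicing at height $\beta$ rather than $\delta$ removes the need to ask whether the constraint is violated. It also explains the shape of (1). The term $\beta\cos\theta$ is the score change at the center of the slice, and $\sqrt{\varepsilon^2-\beta^2}\sin\theta$ is the effect of an ordinary attack within it.

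## 5 Appendix

The remaining theorems of Shi and Ding follow from (2) and (3), together with the standard norm inequalities that they also use. Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. Define $p_{adv|p}$ and $p_{s\text{-}adv|p}$ as in Section 2.1, using the sets
$$
B_p=\{v:\|v\|_p\le\varepsilon\},\qquad D_p=\{v\in B_p:|v\cdot\mu_0|\le\delta\}.
$$
Both are compact, symmetric and contain $0$.

### 5.1 $\ell_p$-Adversarial Rate and the SNR Needed for Robustness

For $K=B_p$, Hölder's inequality and its equality case give $h=\varepsilon\|w\|_q$. We insert this in (2).

**Theorem 3.** *Every linear classifier satisfies*
$$
p_{adv|p}=1-p_m-\frac12\sum_{y=\pm1}\Phi\Big(\frac{w\cdot\mu+yb'-\varepsilon\|w\|_q}{\|w\|\sigma}\Big).
$$

A Euclidean unit vector has $\|w\|_q\ge1$ for $q\le2$, and $\|w\|_q\ge d^{1/q-1/2}$ for $q\ge2$. Hence $h\ge\varepsilon\, d^{\min(0,\,1/2-1/p)}$. Shi and Ding take $\varepsilon$ proportional to the typical $\ell_p$ size of the noise. For those budgets, (3) gives the following bounds.

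**Theorem 4.** *Let $\eta>0$. Take $\varepsilon=\eta\sigma d^{1/p}$ if $p<\infty$, and $\varepsilon=\eta\sigma\sqrt{\log d}$ if $p=\infty$. If some linear classifier has $p_m+p_{adv|p}<1/2$, then*
$$
\frac{\|\mu\|}{\sigma}>\begin{cases}\eta\, d^{\min(1/p,\,1/2)},&p<\infty,\\ \eta\sqrt{\log d},&p=\infty.\end{cases}
$$

### 5.2 $\ell_p$-Strong-Adversarial Rate and Robustness at Constant SNR

Let $u_p$ maximize $w\cdot v$ on the compact set $D_p$. Then (2) applies with $h=w\cdot u_p$.

**Theorem 5.** *Every linear classifier satisfies*
$$
p_{s\text{-}adv|p}=1-p_m-\frac12\sum_{y=\pm1}\Phi\Big(\frac{w\cdot\mu+yb'-w\cdot u_p}{\|w\|\sigma}\Big).
$$

For the Bayes classifier, $h=\mu_0\cdot u_p\le\delta$, so its total error is at most $\Phi((\delta-\|\mu\|)/\sigma)$. The constant SNR found in Section 2.3 therefore suffices for every $p$.
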